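# Agnostic Learning of Rankings and Low-Rank Sign Matrices from Near-Linear Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task of predicting the entries of an $n\times n$ binary matrix as accurately as the best sign pattern of rank $r$, with no assumption on how entries are sampled or labeled. Rank two already covers learning a ranking from pairwise comparisons. For fixed rank and accuracy, $O(n)$ samples suffice given exponential time, whereas the guarantees for max-norm relaxations require $n^{1+\Omega(1)}$ samples from rank three on. We first show how to minimize the empirical error when the sampled entries form a graph with few large eigenvalues. We then remove this condition. For factors with polylogarithmically many bits and any constants $\beta,\delta>0$, we learn from $n^{1+\beta}$ samples in quasi-polynomial time, and from $O(n)$ samples in time $2^{O(n^\delta)}$. We also prove that, under the noisy XOR conjecture, even rankings cannot be learned from $O(n)$ samples in polynomial time. The subexponential form of the conjecture excludes time $2^{n^{o(1)}}$, so the running time of our linear-sample learner is of the right form.

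## 1 Introduction

Predicting the missing entries of a binary matrix is a basic task in collaborative filtering, link prediction and preference learning. A standard benchmark is the sign pattern of a low-rank matrix. Srebro et al. (2004) showed that this benchmark is statistically easy: for fixed rank, a near-linear number of entries is enough, whatever the sampling distribution and the labels. Attaining their bound by empirical risk minimization takes exponential time with known methods. Efficient algorithms instead replace the rank by a norm (Srebro and Shraibman, 2005; Hazan et al., 2012), often together with a model of the noise (Cai and Zhou, 2013; Davenport et al., 2014).

We ask how much time it takes to learn from nearly the minimum number of samples, in the agnostic and distribution-free setting. Earlier work leaves two gaps, even at constant accuracy. For rankings, Hazan et al. (2012) give a polynomial-time learner that uses $n\,\mathrm{polylog}(n)$ comparisons. Daniely et al. (2013) obtain the same bound for halfspaces over 2-sparse vectors, and their computational lower bound starts only at sparsity three. This leaves open whether efficient learners need more than $O(n)$ comparisons.

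From rank three on, the gap is polynomial. Some sign matrices of rank three, with $O(\log n)$-bit factors, can only be represented with unit margin by matrices of max-norm $n^{\Omega(1)}$ (Hatami et al., 2020; Linial and Shraibman, 2009). The max-norm guarantee is then $n^{1+\Omega(1)}$ samples. One can reach $n^{1+\beta}$ samples by cutting the matrix into blocks and searching each exhaustively, in time $\exp(\tilde O(n^{1-\beta}))$. For small $\beta$, we know of no better earlier trade-off.

The difficulty is that the distribution may concentrate on entries where the low-rank matrix is almost zero. Any fixed coarse discretization of the factors then loses the signs. A fine discretization gives a constraint satisfaction problem over a growing alphabet, and the generic guarantees for such problems deteriorate with the alphabet size.

For fixed rank and accuracy, our contributions are as follows.

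1. We approximately minimize the empirical error on samples whose graph has few eigenvalues above a threshold. The threshold is a constant, independent of $n$ and of the precision of the factors.
2. For every integer $L\ge3$, we give a distribution-free learner with $n\,L^{O(L)}$ samples and running time $\exp(\mathrm{poly}(L,\log n)\,n^{4/L})$, for factors of polylogarithmic bit length. This gives $n^{1+\beta}$ samples in quasi-polynomial time, and $O(n)$ samples in time $2^{O(n^\delta)}$.
3. We reduce noisy XOR to learning rankings from $O(n)$ comparisons. The resulting lower bounds hold at constant accuracy and for arbitrary output hypotheses.

Section 2 sets up the problem and our tools. Section 3 treats samples with few large eigenvalues, Section 4 gives the general learner, and Section 5 gives the lower bound. Section 6 discusses what remains open. Full proofs are in the appendices.

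## 2 Background

### 2.1 Low-Rank Sign Matrices

#### 2.1.1 Definition and Properties

Let $V$ consist of $n$ rows and $n$ columns, which we call vertices. For a rank $r$ and a precision $b\ge1$, let $\Sigma=\{-2^b,\dots,2^b\}^r$ and $q=|\Sigma|$. An assignment $x\in\Sigma^V$ defines the predictor
$$h_x(u,v)=\mathrm{sgn}\langle x_u,x_v\rangle$$
for a row $u$ and a column $v$, where $\mathrm{sgn}(0)=+1$. We write $\mathcal H_{n,r,b}$ for this class.

An example is a triple $(u,v,y)$ with $y\in\{\pm1\}$. For a distribution $\mu$ on examples, let $\mathrm{err}_\mu(h)=\Pr_\mu[h(u,v)\ne y]$. For a sample $E$, let $\mathrm{err}_E(h)$ be the fraction of its examples that $h$ gets wrong.

**Definition 1.** An algorithm learns a class $\mathcal H$ to accuracy $\epsilon$ if, for every $\mu$, it maps i.i.d. examples from $\mu$ to a predictor $h$ which satisfies
$$\mathrm{err}_\mu(h)\le\min_{h'\in\mathcal H}\mathrm{err}_\mu(h')+\epsilon$$
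with probability at least $2/3$. The predictor need not belong to $\mathcal H$, but it must be evaluable within the algorithm's time bound.

For fixed $r$, the class $\mathcal H_{n,r,b}$ has VC dimension $\Theta(n)$. Linear sample size is therefore the best possible at small constant accuracy.

#### 2.1.2 Motivating Examples

**Rankings.** A permutation $\pi$ of $n$ items predicts that $u$ beats $v$ when $\pi_u>\pi_v$. Give row $u$ the vector $(\pi_u,1)$ and column $v$ the vector $(1,-\pi_v)$. Any learner for $r=2$ and $b=\lceil\log_2n\rceil$ is thus a learner for rankings.

**Collaborative prediction.** Suppose users and products are unit vectors in $\mathbb R^r$ whose inner products have magnitude at least $\gamma$. Rounding to $b=O(\log(r/\gamma))$ bits preserves every sign. Polylogarithmic precision therefore covers quasi-polynomially small margins.

**Latent space graphs.** Suppose $u$ and $v$ are linked when their positions in a $d$-dimensional grid are within distance $\rho$. The quantity $\rho^2-\|p_u-p_v\|^2$ is an inner product in dimension $d+2$.

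### 2.2 Threshold Rank and Pseudo-Distributions

We view a sample as a bipartite multigraph with one edge per example, and we discard isolated vertices. Write $d_v$ for the degree of $v$ and $\mathrm{vol}(S)=\sum_{v\in S}d_v$. The *threshold rank* $\mathrm{rank}_\tau$ is the number of eigenvalues of the random walk matrix that are at least $\tau$.

**Definition 2.** A level-$D$ pseudo-distribution on variables $(X_v)_{v\in V}$ with values in $\Sigma$ is a consistent family of joint distributions, one for each set of at most $D+2$ variables. It must satisfy the following condition. After conditioning on any positive-probability assignment to at most $D$ variables, the matrix of covariances of the indicators $\mathbb 1[X_v=x]$ is positive semidefinite.

We use the standard guarantee of the Lasserre hierarchy (see Barak et al., 2011). Given $m$ examples, it computes in time $(nq)^{O(D)}\mathrm{poly}(m,\log(1/\alpha))$ a level-$D$ pseudo-distribution whose expected empirical error is at most $\min_x\mathrm{err}_E(h_x)+\alpha$.

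## 3 Risk Minimization from Quantization

This section treats samples of low threshold rank.

**Algorithm.** We compute a pseudo-distribution, condition on a few randomly chosen variables, and draw every $x_v$ independently from its marginal. This is the correlation rounding scheme of Barak et al. (2011); see also Guruswami and Sinop (2011) and Raghavendra and Tan (2012). For general constraints, its analysis needs the threshold $\tau$ to be polynomially small in $q$. That would be useless here, since $q\ge n$ already for rankings.

**Analysis.** We quantize each variable into a constant number of cells, chosen according to its own marginal. Call a pair of sets $C,C'\subseteq\Sigma$ *homogeneous* if $\mathrm{sgn}\langle x,x'\rangle$ is constant over $x\in C$ and $x'\in C'$.

**Lemma 1.** *Let $\alpha\in(0,1/2]$. To every distribution $\nu$ on $\Sigma$ one can assign a partition of $\Sigma$ into at most $Q=(r/\alpha)^{O(r^3)}$ cells so that the following holds. For any $\nu,\nu'$ and independent $x\sim\nu$, $x'\sim\nu'$, the $\nu$-cell of $x$ and the $\nu'$-cell of $x'$ form a homogeneous pair with probability at least $1-\alpha$.*

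The lemma is related to regularity lemmas for semi-algebraic relations (Fox et al., 2016), and its proof uses the test-set technique of Matoušek (1992). We need the partition for $\nu$ to be independent of $\nu'$, so that a vertex can use the same cells on all its edges. Evaluating a pairwise function from histogram cells, and writing off the undecided pairs of small product mass, is also how Bell et al. (2020) estimate the AUC.

After conditioning, the endpoints of a typical edge may still be strongly dependent. Their cells, however, are nearly independent, and this is enough to preserve the sign. Appendix A turns this into the following result.

**Theorem 1.** *For every $r\ge1$ and $\epsilon\in(0,1/2]$ there is a threshold $\tau\le\min\{1/64,\epsilon/r\}$, with $\log(1/\tau)=O(r^3\log(r/\epsilon))$, for which the following holds. Given a sample $E$ of size $m$ with $\mathrm{rank}_\tau(E)\le R$, one can compute $x\in\Sigma^V$ with*
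$$\mathrm{err}_E(h_x)\le\min_{x'}\mathrm{err}_E(h_{x'})+\epsilon$$
*in time $\mathrm{poly}(m)\exp\big(O(r^2R\,\tau^{-2}(b+\log n)^2)\big)$.*

## 4 Learning under Arbitrary Distributions

A general sample may have large threshold rank. We split its edges into pieces of low threshold rank and fit a separate model to each. A vertex then receives one vector for each piece that contains it, so the overlap of the pieces determines the sample complexity. The next lemma controls this overlap.

**Lemma 2.** *Let $\tau\le1/64$ and let $L\ge3$ be an integer. In a multigraph with between $1$ and $m$ edges and no isolated vertices, one can find in polynomial time a nonempty vertex set $S$ such that:*

- *every $v\in S$ has at least a fraction $\theta=\tau^{5L\ln L}$ of its edges inside $S$;*
- *the graph induced on $S$ has $\mathrm{rank}_\tau$ at most $R=L^{20\ln(1/\tau)}(2m)^{4/L}$.*

The proof builds on the random walk argument of Arora et al. (2015), in the regime where sets retain only a small share of their edges (Steurer, 2010; see also Hopkins et al., 2020). We charge the edges lost at each step to the decrease in volume. This keeps $\log(1/\theta)$ proportional to $L\log L$, which the quasi-polynomial bound requires.

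> **Algorithm 1: Learning from overlapping pieces**
>
> **Parameters:** $r,b,\epsilon,L$. Take $\tau$ from Theorem 1 at accuracy $\epsilon/4$, take $\theta$ from Lemma 2, and set $\Lambda=\lceil\ln(8/\epsilon)/\theta\rceil$.
>
> **Input:** a sample $E$.
>
> 1. For $i=1,2,\dots$, until no edge remains:
>    - Apply Lemma 2 to the remaining edges to obtain $S_i$.
>    - Let $E_i$ be the remaining edges inside $S_i$, and remove them.
>    - Apply Theorem 1 to $E_i$, at accuracy $\epsilon/4$, to obtain $x^i$.
> 2. Each vertex $v$ stores $(i,x^i_v)$ for the first $\Lambda$ indices $i$ with $v\in S_i$.
>
> **Output:** the predictor $h(u,v)=\mathrm{sgn}\langle x^i_u,x^i_v\rangle$, where $i$ is the smallest index stored by both $u$ and $v$. If there is none, $h(u,v)=+1$.

**Analysis.** There are three sources of error: fitting the pieces, truncating the lists, and generalizing from the sample. Theorem 1 controls the first. The second is small because a vertex loses a $\theta$ fraction of its remaining edges whenever it joins a piece. The third is governed by a VC dimension of $O(nr\Lambda\log\Lambda)$, which does not involve $b$. Details are in Appendix B.

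**Theorem 2.** *For every $r\ge1$ and $\epsilon\in(0,1/2]$ there is $\kappa=O(r^3\log(r/\epsilon))$ such that, for all $n,b$ and every integer $L\ge3$, Algorithm 1 learns $\mathcal H_{n,r,b}$ to accuracy $\epsilon$ from at most $n\,L^{\kappa L}$ samples, in time*
$$\exp\big(L^{\kappa}\,n^{4/L}\,(b+\log n)^2\big).$$

Taking $L=\lceil5/\delta\rceil$ gives the first part of the next corollary. For the second, take $L=\lfloor\beta\ln n/(\kappa\ln\ln n)\rfloor$. For large $n$, this gives $L^{\kappa L}\le n^\beta$ and $n^{4/L}=(\ln n)^{O(\kappa/\beta)}$.

**Corollary 1.** *Fix $r,\epsilon$ and $\beta,\delta\in(0,1)$, and let $b=\mathrm{polylog}(n)$. Then $\mathcal H_{n,r,b}$ can be learned to accuracy $\epsilon$:*

1. *from $O(n)$ samples in time $2^{O(n^\delta)}$;*
2. *from $O(n^{1+\beta})$ samples in time $\exp(\mathrm{polylog}(n))$.*

## 5 Lower Bound from Noisy XOR

We now show that the first part of Corollary 1 cannot be made polynomial. Some complexity assumption is needed, since empirical risk minimization is efficient if $\mathrm P=\mathrm{NP}$.

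An instance of *noisy $k$-XOR* with bias $\lambda$ consists of $\lfloor N^{k/2-1/8}\rfloor$ independent pairs $(C,y)$, where $C$ is a uniform $k$-subset of $[N]$. In the *null* case, $y$ is an independent uniform sign. In the *planted* case, $y=\xi\prod_{i\in C}s_i$, where $s\in\{\pm1\}^N$ is a uniform secret and $\xi$ is a fresh sign with mean $\lambda$. To solve the problem is to distinguish the two cases with error probability $o(1)$.

**Conjecture 1.** *There is $\lambda\in(0,1)$ such that, for every fixed $k\ge3$, noisy $k$-XOR with bias $\lambda$ cannot be solved in randomized polynomial time.*

This is the usual sparse parity-with-noise assumption below the threshold $N^{k/2}$. It goes back to Feige (2002) and Alekhnovich (2003). Its *subexponential form* says that for each $k$ there is $\zeta>0$ such that time $2^{N^\zeta}$ does not suffice. Both forms are supported by sum-of-squares lower bounds (Kothari et al., 2017).

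**Reduction.** A ranking can be read off a tree, where each comparison is decided at the level at which the two items separate. We place $n/2$ comparisons at each of $J$ levels. The label of a comparison is the noisy product of three hidden signs: one for each item, and one for the branch that decides it. A single ranking is correlated with all $J$ levels at once, so the correlation does not decay with $J$. At the same time, the labels can be assembled from XOR samples, so they look random. Appendix C gives the construction.

**Theorem 3.** *Fix $\lambda\in(0,1]$ and let $\epsilon_0=\lambda^2/16$. Let $J=J(N)\ge1$ be an integer with $k:=8\cdot3^{J-1}\le\sqrt{\log N}$, and set $n=2\lfloor N/k\rfloor^{k/4}$. Suppose rankings of $n$ items can be learned to accuracy $\epsilon_0$ from at most $\epsilon_0Jn/2$ comparisons in time $\mathsf T$. Then noisy $k$-XOR with bias $\lambda$ can be solved in time $N^{O(k)}\mathsf T$.*

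For a learner that uses $Cn$ comparisons, choose the constant $J=\lceil2C/\epsilon_0\rceil$. Since $n\le N^{k/4}$, we obtain the following, with $\delta=\zeta/k$ in the second part.

**Corollary 2.** *Under Conjecture 1, no polynomial-time algorithm learns rankings to accuracy $\epsilon_0$ from $O(n)$ comparisons. Under its subexponential form, for every $C$ there is $\delta>0$ such that no algorithm does so from $Cn$ comparisons in time $2^{n^\delta}$. The same holds for $\mathcal H_{n,r,b}$ whenever $r\ge2$ and $b\ge\log_2n$.*

## 6 Concluding Remarks

**Scope of the results.** Under the subexponential form of Conjecture 1, the two corollaries classify the time needed to learn from linearly many samples. For rankings and for every fixed rank at least two, time $2^{O(n^\delta)}$ suffices for every $\delta>0$, and time $2^{n^{o(1)}}$ does not. Without any conjecture, an extra factor $n^\beta$ in the sample size brings the time down to quasi-polynomial.

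**Limitations.** The linear sample bound is optimal only in its dependence on $n$. The factor $L^{\kappa L}$ equals $(r/\epsilon)^{O(r^3L\log L)}$, so the algorithm is not practical. The running time also depends on the precision $b$, although the sample size does not.

**Future work.** We do not know whether $n^{1+\beta}$ samples suffice in polynomial time for every fixed rank. For rankings, the polynomial-time sample complexity at constant accuracy is now conditionally superlinear and at most $n\,\mathrm{polylog}(n)$. Its exact order remains open.

## A Details and Proofs for Risk Minimization

### A.1 Proof of Lemma 1

Say that a vector $y$ *splits* a finite set $G\subset\mathbb R^r$ if $\langle y,a\rangle>0>\langle y,a'\rangle$ for some $a,a'\in G$. We use the following observation twice.

$(*)$ Suppose $z$ is a combination of all members of $G$ with strictly positive coefficients, and $y$ does not split $G$. If $\langle y,z\rangle\ge0$, then $\langle y,a\rangle\ge0$ for every $a\in G$. The same holds with both inequalities reversed.

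**Generators.** Let $Y$ be a finite spanning subset of $\mathbb R^r$. Divide $\mathbb R^r$ into faces according to the signs, in $\{-,0,+\}$, of the inner products with $Y$. Let $Y^*$ contain one vector from each one-dimensional face. Such a face is a half-line orthogonal to $r-1$ independent members of $Y$, so $|Y^*|\le2|Y|^{r-1}$.

The closure of every face is a pointed cone generated by members of $Y^*$. By Carathéodory's theorem, every $z\in\mathbb R^r$ is a strictly positive combination of a set $g_Y(z)\subseteq Y^*$ of at most $r$ vectors, all in the closure of its face. Fix such a set for each $z$, with $g_Y(0)=\emptyset$. No member of $Y$ splits $g_Y(z)$. Note also that $Y^*$ spans $\mathbb R^r$.

**Cells.** Put $\alpha'=\alpha/(r^2(r+1))$. The wedges $\{x:\langle z,x\rangle>0>\langle z',x\rangle\}$ form a class of VC dimension $O(r)$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), some set of $(r/\alpha)^{O(1)}$ points meets every wedge of $\nu$-mass greater than $\alpha'$. Let $Y$ be this set together with the standard basis, and let $Z=Y^*$.

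Define $\phi_\nu(x)=g_Z(x)$, and take the cells to be the level sets of $\phi_\nu$. There are at most $(|Z^*|+1)^r=(r/\alpha)^{O(r^3)}$ of them.

**A fixed vector rarely splits a cell.** We claim that for every $w\in\mathbb R^r$,
$$\Pr_{x\sim\nu}[w\text{ splits }\phi_\nu(x)]\le r^2\alpha'.\tag{1}$$
No member of $Y$ splits $g_Y(w)$. Each of the at most $r^2$ wedges defined by pairs from $g_Y(w)$ therefore has mass at most $\alpha'$. So, except with probability $r^2\alpha'$, the point $x$ does not split $g_Y(w)$.

In that case, assume by symmetry that $\langle z,x\rangle\ge0$ for all $z\in g_Y(w)$. Each such $z$ belongs to $Z$, so it does not split $g_Z(x)$. By $(*)$, $\langle z,a\rangle\ge0$ for all $a\in g_Z(x)$. Since $w$ is a positive combination of these $z$, we get $\langle w,a\rangle\ge0$ for all $a\in g_Z(x)$. This proves (1).

**Homogeneity.** Let $x\sim\nu$ and $x'\sim\nu'$ be independent. Apply (1) for $\nu$ with $w=x'$, and for $\nu'$ with $w$ ranging over $\phi_\nu(x)$. With probability at least $1-(r+1)r^2\alpha'=1-\alpha$, the vector $x'$ does not split $\phi_\nu(x)$, and no member of $\phi_\nu(x)$ splits $\phi_{\nu'}(x')$.

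On this event, assume by symmetry that $\langle a,x'\rangle\ge0$ for all $a\in\phi_\nu(x)$. By $(*)$, $\langle a,a'\rangle\ge0$ for all $a\in\phi_\nu(x)$ and $a'\in\phi_{\nu'}(x')$. For any $z$ in the cell of $x$ and $z'$ in the cell of $x'$, the number $\langle z,z'\rangle$ is a strictly positive combination of these inner products. It is positive if one of them is positive, and zero otherwise. Its sign is thus the same for all such $z,z'$. ∎

### A.2 Proof of Theorem 1

Set $\alpha=\epsilon/3$ and take $Q$ from Lemma 1. We may assume $Q\ge2r$. Let
$$\tau=(\alpha/Q)^2,\qquad D=\lceil2R\ln q/\tau^2\rceil.$$
This $\tau$ satisfies the stated bounds. Compute a level-$D$ pseudo-distribution whose expected error is within $\alpha$ of the minimum. Let $\pi(v)=d_v/(2m)$.

**Reducing global correlation.** Draw $u,w_1,\dots,w_{D+1}$ independently from $\pi$. By the chain rule for mutual information,
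$$\sum_{s=0}^D I(X_u;X_{w_{s+1}}\mid X_{w_1},\dots,X_{w_s})\le H(X_u)\le\ln q.$$
Choose $s$ uniformly from $\{0,\dots,D\}$, sample values for $X_{w_1},\dots,X_{w_s}$, and condition on them. On average, this preserves the expected error.

Below, all laws of the variables $X_v$ refer to the conditioned pseudo-distribution, and $\mathbb E_{\rm c}$ averages over the conditioning. The quantity $\iota=\mathbb E_{u,v\sim\pi}I(X_u;X_v)$ satisfies
$$\mathbb E_{\rm c}\,\iota\le\frac{\ln q}{D+1}\le\frac{\tau^2}{2R}.\tag{2}$$

**Correlation along edges.** Apply Lemma 1 to the marginal of each $X_v$, and let $\Phi_v\in[Q]$ be the cell containing $X_v$. Write $p_v$ for the law of $\Phi_v$ and $p_{uv}$ for the law of $(\Phi_u,\Phi_v)$. Define
$$C_{uv}=\sum_{a,a'\in[Q]}\big(p_{uv}(a,a')-p_u(a)p_v(a')\big)^2.$$

The covariance matrix of the indicators $\mathbb 1[\Phi_v=a]$ is positive semidefinite. So is its entrywise square, and hence so is the matrix $C$ of block sums. Each $C_{vv}$ is the squared Frobenius norm of a covariance matrix of trace at most one. It follows that $0\le C_{uv}\le1$. By Pinsker's inequality and data processing, $C_{uv}\le2I(X_u;X_v)$.

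Let $A$ be the adjacency matrix. Set $\bar A_{uv}=A_{uv}/\sqrt{d_ud_v}$ and $\bar C_{uv}=\sqrt{\pi(u)\pi(v)}\,C_{uv}$. The rank assumption gives $\bar A\preceq\tau I+\Pi$ for a projection $\Pi$ of rank at most $R$. Therefore
$$\mathbb E_{(u,v)\in E}\,C_{uv}=\mathrm{tr}(\bar A\bar C)\le\tau\,\mathrm{tr}\,\bar C+\sqrt R\,\|\bar C\|_F\le\tau+\sqrt{2R\iota},$$
where we used $\|\bar C\|_F^2=\mathbb E_{u,v\sim\pi}C_{uv}^2\le2\iota$. By (2) and Jensen's inequality,
$$\mathbb E_{\rm c}\,\mathbb E_{(u,v)\in E}\,C_{uv}\le2\tau.\tag{3}$$

**Rounding.** Draw each $x_v$ independently from the marginal of $X_v$. Fix an example $(u,v,y)$, and let $W$ be the set of homogeneous cell pairs whose sign differs from $y$. By Cauchy–Schwarz, the total variation distance between $p_{uv}$ and $p_u\otimes p_v$ is at most $\frac Q2\sqrt{C_{uv}}$. Lemma 1 then gives
$$\begin{aligned}\Pr[h_x(u,v)\ne y]&\le(p_u\otimes p_v)(W)+\alpha\\&\le p_{uv}(W)+\tfrac Q2\sqrt{C_{uv}}+\alpha\\&\le\Pr[\mathrm{sgn}\langle X_u,X_v\rangle\ne y]+\tfrac Q2\sqrt{C_{uv}}+\alpha.\end{aligned}$$
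Average over the examples and the conditioning. By (3), the middle term contributes at most $\frac Q2\sqrt{2\tau}\le\alpha$. The expected error of $h_x$ is thus within $3\alpha=\epsilon$ of the minimum.

To derandomize, enumerate all $(nq)^{O(D)}$ conditionings, round each by the method of conditional expectations, and keep the best assignment. The cells are never computed. Since $\ln q=O(rb)$, the running time is as claimed. ∎

## B Details and Proofs for the Learner

### B.1 Proof of Lemma 2

Set
$$t=\left\lceil\max\left\{4\ln L,\ \frac{\ln(2m)}{L\ln(1/\tau)}\right\}\right\rceil,\qquad B=\tau^{-t},\qquad\gamma=\frac{\ln L}{t}.$$
Then $2m\le B^L$, $\gamma\le1/4$, $B\ge32^2$ and $B^\gamma=\tau^{-\ln L}\ge64$. Moreover, $B^4\le\tau^{-4}L^{16\ln(1/\tau)}(2m)^{4/L}\le R$.

Consider a graph without isolated vertices, with total volume $W\le2m$, adjacency matrix $A$ and random walk matrix $T$. If $\mathrm{tr}\,T^{2t}<B^2$, then $\mathrm{rank}_\tau\le B^2\tau^{-2t}=B^4\le R$. Otherwise we use the following claim.

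**Claim.** *If $\mathrm{tr}\,T^{2t}\ge B^2$, one can find $K\ge B$ and a nonempty set $S$ with $\mathrm{vol}(S)\le W/K$, such that each $v\in S$ has at least $K^{-5\gamma}d_v$ edges inside $S$.*

Apply the claim repeatedly, each time passing to the induced graph, until the trace falls below $B^2$. The successive values of $K$ have product at most $2m\le B^L$, so there are at most $L$ steps. Each surviving vertex keeps at least a fraction $B^{-5\gamma L}=\theta$ of its original edges. This proves the lemma, and it remains to prove the claim.

**A slowly spreading walk.** Use the inner product $\langle f,g\rangle=\sum_vd_vf(v)g(v)$, its norm $\|\cdot\|$, and $\|f\|_1=\sum_vd_v|f(v)|$. The operator $T$ is a self-adjoint contraction, and it preserves $\|\cdot\|_1$ on nonnegative functions.

Let $f^v_s=T^s\mathbb 1_v/d_v$. Then $\sum_vd_v\|f_t^v\|^2=\mathrm{tr}\,T^{2t}$, so some $v$ has $W\|f_t^v\|^2\ge B^2$. Fix this $v$ and put $\ell_s=\ln(W\|f_s\|^2)$.

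The sequence $\ell_s$ is nonincreasing, with $\ell_0\le L\ln B$ and $\ell_t\ge2\ln B$. Hence some $s<t$ satisfies
$$\ell_{s+1}\ge L^{-1/t}\ell_s\ge(1-\gamma)\ell_s.$$
Let $K=e^{\ell_s/2}\ge B$ and $\rho=K^{-2\gamma}$. Then $\|f_s\|^2=K^2/W$ and $\|f_{s+1}\|^2\ge\rho\|f_s\|^2$.

The nonnegative function $f=f_s+f_{s+1}$ has $\|f\|_1=2$ and $\|f_s\|^2\le\|f\|^2\le4\|f_s\|^2$. Dropping nonnegative terms gives
$$\langle f,Tf\rangle\ge2\|f_{s+1}\|^2\ge\tfrac\rho2\|f\|^2.$$

**Truncation.** Let $\zeta=\rho\|f\|^2/16$ and $g=\max\{f-\zeta,0\}$. Since $0\le f-g\le\zeta$,
$$\langle f,Tf\rangle-\langle g,Tg\rangle=\langle f-g,T(f+g)\rangle\le4\zeta.$$
Thus $\langle g,Tg\rangle\ge\frac\rho4\|f\|^2\ge\frac\rho4\|g\|^2$, and $g\ne0$. By Markov's inequality, the support of $g$ has volume at most
$$\frac2\zeta\le\frac{32W}{\rho K^2}\le\frac{32W}{K^{3/2}}\le\frac WK.$$

**Level sets.** Let $S_z=\{u:g(u)^2>z\}$, and let $e(S)$ count the edges inside $S$. Then
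$$\int_0^\infty\mathrm{vol}(S_z)\,dz=\|g\|^2,\qquad\int_0^\infty2e(S_z)\,dz=\sum_{u,w}A_{uw}\min\{g(u),g(w)\}^2.$$
Write $g(u)g(w)$ as the minimum times the maximum, and note that $\sum_{u,w}A_{uw}\max\{g(u),g(w)\}^2\le2\|g\|^2$. By Cauchy–Schwarz, the second integral is at least
$$\frac{\langle g,Tg\rangle^2}{2\|g\|^2}\ge\frac{\rho^2}{32}\|g\|^2.$$
Some nonempty level set $S$ therefore has $e(S)\ge\eta\,\mathrm{vol}(S)$, where $\eta=\rho^2/64$. Since $K^\gamma\ge64$, we have $\eta\ge K^{-5\gamma}$.

**Pruning.** Repeatedly delete from $S$ any vertex $u$ with fewer than $\eta d_u$ edges inside the current set. If every vertex were deleted, the original set would have had fewer than $\eta\,\mathrm{vol}(S)$ internal edges. The remainder is thus nonempty, and it satisfies the claim. All steps take polynomial time. ∎

### B.2 Proof of Theorem 2

**Empirical error.** Let $m=|E|$. The pieces $E_i$ partition $E$. If $(u,v)\in E_i$, then $i$ is the smallest index with $u,v\in S_i$, since otherwise the edge would have been removed earlier. So $h$ uses $x^i$ on this edge, unless an endpoint did not store $i$.

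After its first $\Lambda$ pieces, a vertex $v$ has at most $(1-\theta)^\Lambda d_v\le\epsilon d_v/8$ edges left. Truncation therefore affects at most $\epsilon m/4$ examples in total.

On $E_i$, the assignment $x^i$ makes at most $\epsilon|E_i|/4$ more mistakes than any fixed $x\in\Sigma^V$. Summing over the pieces gives
$$\mathrm{err}_E(h)\le\min_x\mathrm{err}_E(h_x)+\epsilon/2.\tag{4}$$

**Generalization.** Let $\mathcal L$ be the following class. Each vertex has $\Lambda$ slots, each holding a real index and a vector in $\mathbb R^r$. On $(u,v)$, take the first slot of $u$ whose index also occurs at $v$, and the first such slot of $v$. Predict the sign of the inner product of their vectors, or $+1$ if there is no match. Padding short lists with distinct unused indices shows that $h\in\mathcal L$. Also $\mathcal H_{n,r,b}\subseteq\mathcal L$.

The class has $p=2n\Lambda(r+1)$ real parameters. Each prediction is determined by the signs of $2\Lambda^2$ polynomials of degree at most two, namely index differences and inner products.

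We use Warren's bound (Warren, 1968) in the form given by Goldberg and Jerrum (1995): $s\ge p$ polynomials of degree at most $d$ in $p$ variables realize at most $(8eds/p)^p$ sign vectors in $\{-,0,+\}^s$. If $\mathcal L$ shatters $\Delta\ge p$ entries, then $2^\Delta\le(32e\Lambda^2\Delta/p)^p$. Its VC dimension is thus $O(p\log\Lambda)$.

By uniform convergence, $m=O(nr\Lambda\log\Lambda/\epsilon^2)$ examples ensure $|\mathrm{err}_E-\mathrm{err}_\mu|\le\epsilon/4$ on all of $\mathcal L$ with probability at least $2/3$. Together with (4), this gives accuracy $\epsilon$. The value of $\Lambda$ does not depend on $m$, so this choice of $m$ is not circular.

**Resources.** We have $1/\theta=L^{5L\ln(1/\tau)}$ and $r/\epsilon\le1/\tau\le L^{\ln(1/\tau)}$. Hence
$$m\le n\,L^{O(L\log(1/\tau))},\qquad R\le n^{4/L}L^{O(\log(1/\tau))}.$$
There are at most $m$ pieces. Applying the time bound of Theorem 1 to each proves the theorem with $\kappa=O(\log(1/\tau))$. ∎

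## C Details and Proofs for the Lower Bound

We prove Theorem 3. Set $M=\lfloor N/k\rfloor$ and $t=k/4$. For $\ell=1,\dots,J$, let
$$j_\ell=2\cdot3^{\ell-1},\qquad p_\ell=\sum_{i<\ell}2j_i=j_\ell-2,\qquad a_\ell=t+j_\ell.$$
Then $p_\ell\le t-2$ and $a_\ell\le k/2$. Every selection below depends only on the index sets of the XOR samples, never on their labels. If a selection fails, which we show has probability $o(1)$, the test answers arbitrarily.

### C.1 Preparing the Equations

Fix $k$ disjoint groups of $M$ variables, and keep the samples that contain one variable from each group. A sample is kept with probability
$$M^k\Big/\binom Nk\ge k!\,(2k)^{-k}\ge6^{-k}=N^{-o(1)}.$$
Its index set is then a uniform string in $[M]^k$. With probability $1-o(1)$, we obtain $2J$ independent batches of $m_0=\lceil M^{k/2-1/4}\rceil$ such samples.

Write $s_i(w)$ for the secret sign of variable $w$ in group $i$. For a string $w$ of length at most $k$, let $s(w)=\prod_{i\le|w|}s_i(w_i)$.

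Each level $\ell$ uses two batches of its own. We shorten their equations by collisions, as in Blum et al. (2003). There are $G=M^{k-a_\ell}\ge m_0$ possible suffixes of length $k-a_\ell$. For each suffix that occurs in both batches, take its first occurrence in each and multiply the two labels. This gives a *derived equation* $(w,w',\sigma)$, where $w,w'\in[M]^{a_\ell}$ are the two prefixes.

Given the suffixes, all these prefixes are independent and uniform. In the null case, the labels $\sigma$ are independent uniform signs. In the planted case the suffixes cancel, so
$$\sigma=\xi\,s(w)s(w'),$$
with independent noise signs $\xi$ of mean $\lambda^2$.

Let $Z_\ell$ be the number of derived equations. A given suffix occurs in a given batch with probability at least $m_0/(2G)$, so $\mathbb EZ_\ell\ge m_0^2/(4G)$. The occurrences of distinct suffixes are negatively correlated, so $\mathrm{Var}\,Z_\ell\le\mathbb EZ_\ell$. By Chebyshev's inequality, with probability $1-o(1)$,
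$$Z_\ell\ge M^{a_\ell-1/2}/8\quad\text{for all }\ell.\tag{5}$$

### C.2 Building the Comparisons

The $n=2M^t$ items are a left copy and a right copy of $[M]^t$. Each left item $u$ receives a fresh uniform sign $\omega_u$ and starts with an empty *address*. Before level $\ell$, its address has length $p_\ell$.

At level $\ell$, parse each derived equation as $w=(u,c)$ and $w'=(v,c')$, with $u,v\in[M]^t$ and $c,c'\in[M]^{j_\ell}$. Call it *admissible for the left item $u$* if its first string begins with $u$, the prefix $(v_1,\dots,v_{p_\ell})$ equals the address of $u$, and $v_t=\ell$.

For each $u$, select the first admissible equation. Create a comparison between left item $u$ and right item $v$ with label $y=\omega_u\sigma$. Then append the block $(c,c')$ to the address of $u$.

The addresses depend only on earlier batches. Each derived equation is therefore admissible for a given $u$ independently, with probability $M^{-t-p_\ell-1}=M^{1-a_\ell}$. Given (5), the probability that some selection fails is at most $JM^t\exp(-\sqrt M/8)=o(1)$.

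We obtain a list of $m=Jn/2$ comparisons. No XOR sample is used twice. In the null case, the labels are thus independent uniform signs, independent of the compared pairs.

### C.3 A Good Ranking in the Planted Case

Give left item $u$ the sign $\chi_u=\omega_us(u)$, and right item $v$ the sign $\chi_v=s(v)$. Give a level-$\ell$ block the sign
$$z_\ell(c,c')=\prod_{i\le j_\ell}s_{t+i}(c_i)\,s_{t+i}(c'_i).$$
The level-$\ell$ comparison of $u$ then has label $y=\xi\chi_u\chi_vz_\ell$, where $z_\ell$ is evaluated at the $\ell$-th block of the address of $u$.

Give a right item $v$ with $v_t=\ell\le J$ the address $(v_1,\dots,v_{p_\ell})$, parsed into $\ell-1$ blocks. All other right items get the empty address. For any item $w$, define
$$\psi_w=\sum_i2^{-i}z_i(\text{block }i\text{ of the address of }w),\qquad\pi_w^\pm=\pm\chi_w+\psi_w.$$
Note that $|\psi_w|<1$. For a level-$\ell$ comparison $(u,v,y)$ there are two cases.

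- Suppose $\chi_u=\chi_v$. The first $\ell-1$ blocks of the two addresses agree, and $v$ has no further block. Since $2^{-\ell}>\sum_{\ell<i\le J}2^{-i}$, both $\pi^+$ and $\pi^-$ predict $z_\ell$. The product of the prediction and the label is $\xi$.
- Suppose $\chi_u\ne\chi_v$. Since $|\psi_u-\psi_v|<2$, the score vectors $\pi^+$ and $\pi^-$ make opposite predictions.

No compared pair is tied, so both score vectors extend to rankings. The average of their two correlations with the labels is
$$\frac1m\sum_{(u,v)}\xi\,\mathbb 1[\chi_u=\chi_v]=\frac1{2m}\sum_{(u,v)}\xi+\frac1{2m}\sum_{(u,v)}\xi\,\chi_u\chi_v,$$
where each comparison has its own noise sign $\xi$.

The first term tends to $\lambda^2/2$ in probability. Given everything except the signs $\omega_u$, the second has mean zero and variance at most $M^tJ^2/(4m^2)=M^{-t}/4$. So, with probability $1-o(1)$, some ranking has error at most
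$$\tfrac12-\tfrac{\lambda^2}4+o(1)=\tfrac12-4\epsilon_0+o(1)$$
on the list.

### C.4 The Test

We turn the learner into a test in the manner of Daniely et al. (2013). Run it on i.i.d. draws from the uniform distribution over the list, and evaluate its output on the whole list. Repeat this $N$ times. Answer "planted" if some run has error at most $1/2-2\epsilon_0$.

In the planted case, each run has error at most $1/2-3\epsilon_0+o(1)$ with probability at least $2/3$. The test therefore accepts with probability $1-o(1)$.

In the null case, a run sees at most $\epsilon_0m$ of the labels, and its output is independent of the other $m'\ge(1-\epsilon_0)m$. Its number of mistakes on those is distributed as $\mathrm{Bin}(m',1/2)$. By Hoeffding's inequality, the run has error at most $1/2-2\epsilon_0$ with probability at most $\exp(-4\epsilon_0^2m)$. A union bound over the $N$ runs shows that the test accepts with probability $o(1)$.

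The total running time is $N^{O(k)}\mathsf T$. ∎
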